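\documentclass[preprint,3p,number,sort&compress]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}
\newcommand{\bN}{\mathbf N}\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bc}{\mathbf c}\newcommand{\be}{\mathbf e}
\newcommand{\br}{\mathbf r}\newcommand{\bs}{\mathbf s}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
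\newcommand{\bz}{\mathbf z}\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bal}{\boldsymbol\alpha}\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\E}{\mathbb E}\newcommand{\cJ}{\mathcal J}\newcommand{\cI}{\mathcal I}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\begin{frontmatter}
\title{Residual-based Chebyshev filtering under stochastic rounding: doubly logarithmic precision in three dimensions and a matching lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Residual-based Chebyshev filtered subspace iteration (R-ChFSI) reaches full accuracy although its filter runs in low precision. We ask how low that precision can be if the filter is to keep the Chebyshev cost $O(\sqrt\kappa)$, where $\kappa$ is the ratio of the spectral width to the resolution of the filter. Under stochastic rounding the answer depends on the density of states, and three is the critical dimension. For the $d$-dimensional lattice Laplacian and products with unbiased relative error $u$, the optimal number of products is of order $\sqrt\kappa+u^2\kappa^{2-d/2}$ for $d\le2$, of order $\sqrt\kappa\,(1+u^2\log^2\kappa)$ for $d=3$, and of order $\sqrt\kappa$ for $d\ge4$. The lower bound covers all Krylov-type recurrences, including those whose coefficients depend continuously on computed inner products. The upper bound is attained by a new filter, which averages each Chebyshev step with one earlier iterate. In three dimensions this filter needs only $\log_2\log\kappa+O(1)$ significant bits in all of its operations. Every fixed-coefficient evaluation of the R-ChFSI polynomial at comparable cost needs $\Omega(\log\kappa)$ bits. As an application, a fixed number of eigenvectors of a three-dimensional finite-element generalized eigenproblem with mesh size $h$ can be computed to any tolerance $\tau$ with $O(\log(1/\tau))$ accurate block products and $O(h^{-1}\log(1/\tau))$ steps in $\log_2\log(1/h)+O(1)$ bits. This precision does not depend on the spectral gap, the number of eigenvectors or the tolerance.
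\end{abstract}
\begin{keyword}
Hermitian generalized eigenproblems, Chebyshev filtering, stochastic rounding, density of states, lower bounds
\end{keyword}
\end{frontmatter}

\section{Introduction}
Real-space electronic structure calculations need the lowest eigenvectors of very large sparse Hermitian matrices. Chebyshev filtered subspace iteration (ChFSI)~\cite{zhou} obtains them from matrix--vector products alone. If the spectrum is $\kappa$ times wider than the range of energies to be resolved, a polynomial of degree about $\sqrt\kappa$ is enough. On a mesh of size $h$ one has $\kappa\asymp h^{-2}$, and the filter then dominates the cost.

Kodali, Ramakrishnan and Motamarri~\cite{source} rewrote the filter so that it acts on residuals. The errors of their method, R-ChFSI, shrink with the residual, so the precision of the filter no longer limits the final accuracy. The method is now used in large density functional calculations~\cite{exascale,sircar}. The precision does still limit the degree. The convergence condition in~\cite{source} compares the roundoff with a constant that is a product over all steps of the filter, and the low-precision runs reported there deteriorate at high degree. Hardware formats are becoming shorter while meshes become finer. It therefore matters how many bits acceleration really requires, and whether the Chebyshev polynomial is still the right filter.

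To our knowledge, existing guarantees for the Chebyshev rate ask for at least a constant times $\log\kappa$ bits. Classical iterative refinement assumes that $\kappa$ times the unit roundoff is small~\cite{carson}, and so does the analysis of mixed-precision LOBPCG~\cite{kressner}. The finite-precision theory of Lanczos uses logarithmically many bits~\cite{musco}. Stochastic rounding makes the errors unbiased~\cite{connolly}, and this has recently been used for the factorization in iterative refinement~\cite{justenough}. The closest result for differential operators is due to Croci and Giles~\cite{croci}. They showed that the stochastic rounding error in Runge--Kutta time stepping for the heat equation is essentially bounded in dimensions two and three. Time stepping is not accelerated, however, and takes order $\kappa$ steps to damp the lowest mode.

Acceleration in the presence of noise has also been studied for stochastic gradient methods, where the noise scales with the gradient~\cite{gupta} or with the loss. Yarotsky~\cite{yarotsky} showed that stationary methods with long memory can approach the accelerated exponent for power-law spectra. His analysis, like ours, rests on a sum of squared noise propagators. Rounding noise is of a different kind: it scales with the iterate itself and does not weaken at the bottom of the spectrum.

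In this work we determine the cost of filtering under stochastic rounding up to constant factors. Theorem~\ref{thm:upper} gives a filter that uses $O(\sqrt\kappa\,(1+u^2\cJ^2))$ products of relative accuracy $u$, for any Hermitian positive definite matrix. Here $\cJ$ is an explicit sum over the local density of states, and $\cJ=O(\log\kappa)$ in three dimensions. Theorem~\ref{thm:lower} gives a lower bound of the same form for all Krylov-type recurrences, stationary or not. In three dimensions the number of bits needed for the Chebyshev rate is thus $\log_2\log\kappa+O(1)$, exponentially fewer than in the guarantees above. Proposition~\ref{prop:cheb} shows that no rearrangement of the R-ChFSI recurrence achieves this. The polynomial itself has to change.

Section~2 fixes the setting and the rounding model. Section~3 presents the lower bound, the new filter and the resulting eigensolver. Section~4 specializes them to lattice and finite-element operators and discusses their scope. The longer proofs are collected in the Appendix.

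\section{Mathematical Background}
We seek the $n$ lowest eigenpairs of
\begin{equation}\label{eq:ghep}
\bA\mathbf u_j=\lambda_j\bB\mathbf u_j,\qquad \lambda_1\le\dots\le\lambda_n<\lambda_{n+1}\le\dots\le\lambda_m,
\end{equation}
where $\bA,\bB\in\mathbb C^{m\times m}$ are Hermitian and $\bB$ is positive definite. After a shift by a multiple of $\bB$ and a scaling, the spectrum of $\bA$ lies in $[\kappa^{-1},1]$. Norms are Euclidean or spectral unless marked, and $\dagger$ is the conjugate transpose. The letters $c,C$ denote positive constants.

\subsection{Filtering in residual form}
Let $\bB=\bI$, let $(\theta,\bx)$ be a Ritz pair with residual $\br=\bA\bx-\theta\bx$, and let $C_p$ be a shifted Chebyshev polynomial. R-ChFSI is based on the identity
\begin{equation}\label{eq:dd}
C_p(\bA)\bx=C_p(\theta)\bx+f(\bA)\br,\qquad f(\lambda)=\frac{C_p(\lambda)-C_p(\theta)}{\lambda-\theta}.
\end{equation}
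The residual is computed accurately and $f(\bA)\br$ in low precision. Up to scaling, $f$ behaves like a regularized resolvent. The task left to low precision is therefore to apply a function such as $\sigma/(\lambda+\sigma)$, with $\sigma\asymp\kappa^{-1}$, to a fixed relative accuracy. As in~\cite{source}, operations outside the filter are treated as exact.

\subsection{Stochastic rounding}\label{sec:sr}
Stochastic rounding sends a number to one of its two floating-point neighbours, with probabilities that preserve the mean. We use the following property.

\begin{definition}\label{def:noise}
Let $t\ge0$ be determined by the computation so far. A random vector $\bxi$ is \emph{rounding noise of size $t$} if, conditionally on the computation so far, $\E\bxi=0$ and $\E\bxi\bxi^\dagger\preceq\bD$ for a diagonal matrix $\bD$ with $\operatorname{tr}\bD\le t^2$. A \emph{product of accuracy $u$} returns $\bA\by+\bxi$, where $\bxi$ is rounding noise of size $u\norm\by$.
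\end{definition}

By \emph{$b$-bit arithmetic} we mean that every sum and product is stochastically rounded to $b$ significant bits with independent random numbers. The data (matrix entries, right-hand side and weights) are stored accurately and are rounded afresh whenever they are read. Overflow and underflow are ignored.

Suppose that $\bA$ has at most $z$ nonzeros per row and that $z2^{-b}$ is small. Consider an update formed from one product with $\bA$ and a bounded number of vector sums with bounded weights. Each of its operations is a sum or a multiplication by a freshly rounded constant, so the result is unbiased. Different rows use independent random numbers, so the covariance is diagonal. The error in a row is at most $Cz2^{-b}$ times the sum of the moduli of its terms~\cite[Ch.~3]{higham}, and $\norm{\,|\bA|\,}\le\sqrt z$. The error is therefore rounding noise of size $u$ times the joint norm of the operand vectors, where
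\begin{equation}\label{eq:ub}
u\le Cz^{3/2}2^{-b}.
\end{equation}

\subsection{Local density of states}
Put $\ell=\lfloor\log_4\kappa\rfloor$. For $0\le a\le\ell$, let $\bPi_a$ be the spectral projector of $\bA$ for the band $(4^{-a-1},4^{-a}]$. These bands cover the spectrum. Choose positive numbers $F_a\ge\max_i(\bPi_a)_{ii}$ and define
\begin{equation}\label{eq:J}
\cJ=\sum_{a=0}^{\ell}\sqrt{8^aF_a}.
\end{equation}
Rounding noise of size $t$ satisfies, conditionally on the past,
\begin{equation}\label{eq:band}
\E\norm{\bPi_a\bxi}^2\le\operatorname{tr}(\bPi_a\bD)\le F_at^2 .
\end{equation}
The choice $F_a=1$ is always allowed and gives $\cJ=O(\kappa^{3/4})$. For the $d$-dimensional operators of Section~4 we can take $F_a=C2^{-ad}$. Then $\cJ$ has order $\kappa^{(3-d)/4}$ for $d<3$, order $\log\kappa$ for $d=3$, and order one for $d>3$.

\section{Filtered Subspace Construction in Low Precision}

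\subsection{A lower bound for every filter}
Fix a real symmetric finite stencil on $\mathbb Z^d$ whose symbol has range $[0,1]$. Let $\bA_L$ be the corresponding matrix on the periodic grid $(\mathbb Z/L\mathbb Z)^d$. Its density of states $\nu$ is the distribution of the symbol at a uniformly random frequency. We let the $k$th product use the matrix
\begin{equation}\label{eq:model}
\tilde\bA_k=\bA_L+u\bE_k,
\end{equation}
where $u>0$ and the $\bE_k$ are diagonal with independent uniform signs. This is a product of accuracy $u$. It is what stochastic rounding does to diagonal entries that lie midway between floating-point numbers $2u$ apart, if everything else is exact. A shift places the diagonal at such a point, and shifts do not change the following class of methods.

\begin{definition}\label{def:span}
A \emph{span method with $K$ products} sets $\bz_0=\bx$, computes
\[
\by_k=\sum_{l<k}c_{kl}\bz_l\quad(1\le k\le K+1),\qquad \bz_k=\tilde\bA_k\by_k\quad(1\le k\le K),
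\]
and returns $\by_{K+1}$. The row $(c_{kl})_{l<k}$ is a measurable function, not depending on $L$, of the Gram matrix $(\bz_i^\dagger\bz_j/\norm\bx^2)_{i,j<k}$. At positive definite Gram matrices it is continuous, and for $k\le K$ nonzero. The method \emph{computes} a continuous function $\varphi:[0,1]\to[-1,1]$ if, for all large $L$ and all real $\bx\ne0$,
\[
\E\norm{\by_{K+1}-\varphi(\bA_L)\bx}^2\le2^{-8}\norm\bx^2 .
\]
\end{definition}

The class contains every rearrangement of a polynomial recurrence, with unlimited memory and with repeated products. It also contains conjugate gradients, Lanczos, GMRES and Anderson mixing, once their divisions are safeguarded continuously.

\begin{theorem}\label{thm:lower}
Suppose that $\nu$ has density at least $F(\lambda)/\lambda$ on $(0,\frac12]$, where $F\ge0$ is continuous and $F(\lambda)/\lambda^2$ is nonincreasing. Let $0<\sigma\le10^{-4}$ and $|\varphi(0)-\varphi(\sigma)|\ge\frac12$. Every span method that computes $\varphi$ satisfies
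\[
K\ge c\,\sigma^{-1/2}\bigl(1+u^2\cI^2\bigr),\qquad
\cI=\int_{400\sigma}^{1/2}\sqrt{F(r)\,r^{-3/2}}\;\frac{dr}r,
\]
with an absolute constant $c>0$.
\end{theorem}
\begin{proof}
See \ref{app:lower}.
\end{proof}

The integral $\cI$ is the continuous counterpart of $\cJ$. The proof feeds the output of the method back into its input. The poles of the resulting loop are the roots of $f=w$, where $f$ is the filter polynomial and $|w|=4$. Stability under rounding keeps these roots away from the spectrum, and potential theory shows that this costs degree.

\subsection{The traditional Chebyshev filter}
Scale the damped interval to $[0,1]$ and let the Ritz value in \eqref{eq:dd} lie at its lower end. The polynomial that R-ChFSI applies to the residual is then proportional to
\[
f_p(\lambda)=\frac{1-T_p(1-2\lambda)}{2p^2\lambda},
\]
where $T_p$ is the Chebyshev polynomial. It satisfies $0\le f_p\le1$ on $[0,1]$ and falls from $1$ to $0$ over a distance of order $p^{-2}$.

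\begin{proposition}\label{prop:cheb}
Suppose that $\nu$ has density at least $c_0\sqrt{\lambda(1-\lambda)}$ on $[0,1]$, and let $p\ge2$. Consider a span method with fixed coefficients that returns $f_p(\bA_L)\bx$ in exact arithmetic. If it computes $f_p$ under \eqref{eq:model}, then $K\ge c\,c_0\,u^2p^2/\log p$.
\end{proposition}
\begin{proof}
See \ref{app:lower}.
\end{proof}

The hypothesis holds for the three-dimensional lattice Laplacian. Any evaluation of $f_p$ with $O(p)$ products thus requires $u=O(\sqrt{\log p/p})$. For $p\asymp\sqrt\kappa$ this means at least $(\frac14-o(1))\log_2\kappa$ bits.

\subsection{Proposed filter with nested averaging}
Chebyshev iteration is a discrete wave equation. Its weak damping lets rounding noise of every frequency persist and generate further noise. Uniformly strong damping would destroy the acceleration. We therefore damp frequency $2^{-a}$ on its own time scale $2^a$, with weight
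\begin{equation}\label{eq:delta}
\delta_a=\frac{\sqrt{8^aF_a}}{8\cJ}+\frac{2^{a-\ell}}{16}\quad(0\le a\le\ell),\qquad\delta_a=0\quad(a>\ell).
\end{equation}
These weights sum to at most $\frac14$. For an integer $k\ge1$, let $2^{j(k)}$ be the largest power of two dividing $k$, and put $k'=k-2^{j(k)}$.

\begin{algorithm}[ht]
\caption{Chebyshev filter with nested averaging}\label{alg:filter}
\textbf{INPUTS:} matrix $\bA$, vector $\br$, weights \eqref{eq:delta}, length $K=2^J-1$.\\
\textbf{OUTPUT:} an approximation $\by_K$ of $\bA^{-1}\br$.
\begin{algorithmic}
\STATE $\by_0\gets0$; $\bv_0\gets0$
\FOR{$k\gets1$ to $K$}
\STATE $\delta\gets\delta_{j(k)}$;\quad $\bw\gets\bv_{k-1}+\br-\bA\by_{k-1}$
\STATE $\bv_k\gets(1-\delta)\bw+\delta\bv_{k'}$;\quad $\by_k\gets(1-\delta)(\by_{k-1}+\bw)+\delta\by_{k'}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each step takes one product and a bounded number of vector operations, with no inner products. After step $k$, only the indices obtained by clearing trailing binary digits of $k$ are needed again. Hence at most $J+1$ pairs of vectors are stored. Averaging with older iterates is the idea of the Lookahead optimizer and its nested version~\cite{lookahead,multilayer}. Here it is applied to the pair $(\by,\bv)$ on all dyadic scales.

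\begin{theorem}\label{thm:upper}
Let $\bx=\bA^{-1}\br$. Suppose that the errors committed in $\by_k$ and in $\bv_k$ at step $k$ of Algorithm~\ref{alg:filter} are each rounding noise of size $uM_k$, where
\[
M_k^2=\norm\br^2+\norm{\by_{k-1}}^2+\norm{\bv_{k-1}}^2+\norm{\by_{k'}}^2+\norm{\bv_{k'}}^2 .
\]
If $300\,u\cJ\le1$, then
\begin{equation}\label{eq:upper}
\E\norm{\by_K-\bx}^2\le2\left[\Bigl(\frac{1024\sqrt\kappa}{K+1}\Bigr)^2+(300\,u\cJ)^2\right]\norm\bx^2 .
\end{equation}
For each fixed $\eta>0$, the bound $\E\norm{\by_K-\bx}^2\le\eta^2\norm\bx^2$ can therefore be met in either of two ways:
\begin{enumerate}
\item[(i)] with $O(\sqrt\kappa)$ steps carried out entirely in $b$-bit arithmetic, where $b=\log_2(z^{3/2}\cJ)+O(1)$;
\item[(ii)] for any $u$, with $O(\sqrt\kappa\,(1+u^2\cJ^2))$ products of accuracy $u$ and exact vector operations.
\end{enumerate}
\end{theorem}
\begin{proof}
Inequality \eqref{eq:upper} is proved in \ref{app:upper}. Statement (i) follows from \eqref{eq:ub}. For (ii), replace each product by the mean of $N=\lceil C_\eta u^2\cJ^2\rceil$ repetitions. This mean is a product of accuracy $u/\sqrt N$.
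\end{proof}

\subsection{Convergence of the subspace iteration}
Algorithm~\ref{alg:eig} applies the new filter to accurately computed residuals. It is an inexact inverse subspace iteration with the warm start of Ge et al.~\cite{ge}, and it never inverts $\bB$. Let $\mathcal F$ denote Algorithm~\ref{alg:filter}, applied to each column with $\eta=\frac12$.

\begin{algorithm}[ht]
\caption{Residual-based subspace iteration with the nested filter}\label{alg:eig}
\textbf{INPUTS:} $\bA$, $\bB$, a $\bB$-orthonormal block $\bX^{(0)}\in\mathbb C^{m\times n}$, number of passes $q$.\\
\textbf{OUTPUT:} Ritz vectors $\bX^{(i)}$.
\begin{algorithmic}
\STATE $\bY\gets0$
\FOR{$i=0,1,\dots$}
\STATE \textbf{Step 1.} Repeat $q$ times: $\bR\gets\bB\bX^{(i)}-\bA\bY$;\quad $\bY\gets\bY+\mathcal F(\bR)$.
\STATE \textbf{Step 2.} Let $\bX^{(i+1)}$ be the $\bB$-orthonormal Ritz vectors in the range of $\bY$.
\STATE \textbf{Step 3.} $\bY\gets\bY\,\bigl(\bX^{(i)\dagger}\bB\bX^{(i+1)}\bigr)$.
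\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $t_i$ be the tangent of the largest principal angle, in the $\bB$ inner product, between the range of $\bX^{(i)}$ and $\operatorname{span}(\mathbf u_1,\dots,\mathbf u_n)$. Put $\gamma=1-\lambda_n/\lambda_{n+1}$ and $\chi=\lambda_n/\lambda_1$.

\begin{theorem}\label{thm:eig}
Let $T=1+t_0<\infty$ and $0<\varepsilon<1$. If
\[
2^q\ge80\,\chi T^2\sqrt{n\,\operatorname{cond}(\bB)}\big/(\varepsilon\gamma^2),
\]
then, with probability at least $1-\varepsilon$, we have $t_i\le2T(1-\gamma/4)^i$ for all $i\ge0$.
\end{theorem}
\begin{proof}
See \ref{app:eig}.
\end{proof}

The gap, the block size and the initial angle enter the number of passes logarithmically. They do not enter the precision of the filter.

\section{Results and Discussion}

\subsection{Lattice Laplacians: the exact cost in every dimension}
Consider the standard $(2d+1)$-point Laplacian, with symbol $d^{-1}\sum_i\sin^2(\theta_i/2)$. Let $K_d(\sigma,u)$ be the least number of products \eqref{eq:model} with which a span method computes $\sigma/(\lambda+\sigma)$.

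\begin{corollary}\label{cor:lattice}
For $0<u\le1$ and $0<\sigma\le10^{-4}$, with constants depending only on $d$,
\[
K_d(\sigma,u)\asymp
\begin{cases}
\sigma^{-1/2}+u^2\sigma^{d/2-2},&d=1,2,\\[2pt]
\sigma^{-1/2}\bigl(1+u^2\log^2(1/\sigma)\bigr),&d=3,\\[2pt]
\sigma^{-1/2},&d\ge4.
\end{cases}
\]
\end{corollary}
\begin{proof}
Each term $\sin^2(\theta_i/2)$ has density $1/(\pi\sqrt{t(1-t)})$, which is at least $1/(\pi\sqrt t)\ge1/\pi$ on $(0,1)$. By convolution, $\nu$ has density at least $c\lambda^{d/2-1}$ on $(0,1/d)$. If $d\ge3$, its density is also at least $c$ on $[1/d,1-1/d]$. Since $\nu$ is symmetric about $\frac12$, the density is at least $c(\lambda(1-\lambda))^{d/2-1}$ throughout. Theorem~\ref{thm:lower} gives the lower bounds, with $F=c\lambda^{d/2}$ for $d\le3$ and $F=0$ for $d\ge4$.

For the upper bounds, apply Theorem~\ref{thm:upper}(ii) with $\eta=1/16$ to $(\bA_L+\sigma\bI)/(1+\sigma)$, with $\kappa=1+1/\sigma$ and $\br=\sigma\bx/(1+\sigma)$. By translation invariance, $(\bPi_a)_{ii}$ is the fraction of frequencies in band $a$. This is at most $C(2^{-a}+L^{-1})^d$, so $F_a=C2^{-ad}$ is allowed for all $L\ge\sqrt\kappa$. After products with zero input are deleted, the algorithm is a span method with fixed coefficients.
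\end{proof}

Thus the Chebyshev cost is attainable exactly when $u$ is at most of order $\kappa^{-1/2}$, $\kappa^{-1/4}$, $1/\log\kappa$ and $1$ in dimensions $1$, $2$, $3$ and above. At fixed precision, all acceleration is lost in two dimensions, but only a factor $\log^2\kappa$ is lost in three.

\subsection{Finite-element generalized eigenproblems in three dimensions}
Let $\mathcal L=-\Delta+V$ with $1\le V\le V_{\max}$, on a periodic box or on a convex polyhedron with Dirichlet conditions. Any bounded potential has this form after a shift. Use Lagrange elements of fixed degree on shape-regular, quasi-uniform meshes of size $h$. Let $\bA$ and $\bB$ be the stiffness and consistent mass matrices, both divided by the norm of the former, which has order $h$. Then $\kappa=O(h^{-2})$, $\operatorname{cond}(\bB)=O(1)$ and $z=O(1)$.

\begin{corollary}\label{cor:fe}
Suppose that the $n$th and $(n+1)$st eigenvalues of $\mathcal L$ differ, and fix $\varepsilon$ and a bound on $t_0$. For small $h$ and any $\tau\in(0,\frac12)$, Algorithm~\ref{alg:eig} reaches $t_i\le\tau$ with probability at least $1-\varepsilon$ using
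\[
O(\log(1/\tau))\ \text{accurate block products and}\quad O(h^{-1}\log(1/\tau))\ \text{block filter steps}.
\]
The filter steps run in $b$-bit arithmetic with $b=\log_2\log(1/h)+O(1)$, where the $O(1)$ term does not depend on $n$, $\gamma$, $t_0$, $\varepsilon$ or $\tau$. With products of any accuracy $u$ and exact vector operations, $O(h^{-1}(1+u^2\log^2(1/h))\log(1/\tau))$ block products suffice in the filter.
\end{corollary}
\begin{proof}
We first derive a discrete Agmon inequality, as in~\cite{heywood}, from standard finite-element estimates~\cite{brenner}. Let $v_h$ be the finite-element function with nodal vector $\bv$. Let $g$ be the finite-element function that represents the bilinear form of $\mathcal L$ at $v_h$ in $L^2$. The mass matrix is spectrally equivalent to $h^3\bI$, so
\[
\norm{v_h}_{H^1}\asymp h^{1/2}\norm{\bA^{1/2}\bv},\qquad \norm g_{L^2}\asymp h^{-1/2}\norm{\bA\bv}.
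\]
In particular $h\norm g_{L^2}\le C\norm{v_h}_{H^1}$. The function $w=\mathcal L^{-1}g$ satisfies $\norm w_{H^2}\le C\norm g_{L^2}$, and $v_h$ is its Galerkin approximation. Hence
\[
\norm{w-v_h}_{L^2}+h\norm{w-v_h}_{H^1}\le Ch^2\norm g_{L^2},
\]
which gives $\norm w_{H^1}\le C\norm{v_h}_{H^1}$. The nodal interpolant of $w$ obeys the same $L^2$ estimate. The nodal values of $w-v_h$ are therefore at most $Ch^{1/2}\norm g_{L^2}$. Agmon's inequality $\norm w_{L^\infty}^2\le C\norm w_{H^1}\norm w_{H^2}$ now yields
\[
\norm\bv_\infty^2\le C\norm{v_h}_{H^1}\norm g_{L^2}\le C\norm{\bA^{1/2}\bv}\,\norm{\bA\bv}.
\]
Take $\bv$ to be the $i$th column of $\bPi_a$, so that $\norm\bv^2=v_i=(\bPi_a)_{ii}$. Then $\norm\bv^4\le C8^{-a}\norm\bv^2$. We may thus take $F_a=C8^{-a}$, and $\cJ=O(\log(1/h))$. The discrete eigenvalues converge as $h\to0$, so $\gamma^{-1}$ and $\chi$ stay bounded. Theorems~\ref{thm:upper} and~\ref{thm:eig} apply with $q=O(1)$.
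\end{proof}

\subsection{Scope of the results}
The upper bounds need fresh stochastic rounding. They do not cover a matrix that is rounded once, or the deterministic formats tested in~\cite{source}. The constants are large and have not been optimized, and we report no experiments. The outer iteration is not accelerated with respect to $\gamma$.

The lower bound concerns a filter that uses no accurate products, on large periodic grids. It does not apply to methods that exploit the entries or the geometry of the matrix, such as splitting it into exactly multiplied pieces or mixed-precision multigrid~\cite{mccormick}.

\section{Conclusion}
The residual formulation separates the precision of a filter from the final accuracy. We have shown that stochastic rounding also separates it almost completely from the mesh size in three dimensions, provided the Chebyshev polynomial is replaced by a nested average. The remaining dependence, $\log_2\log\kappa$ bits, cannot be removed by any span method. It appears because in three dimensions all dyadic bands of the spectrum contribute equally to \eqref{eq:J}.

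\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\section{Useful Lemmas}

\subsection*{Propagation of errors in the nested filter}
For $l\ge0$, define polynomials $G_{k,l}(z)$ by $G_{k,l}=0$ for $k<l$, $G_{l,l}=1$, and
\[
G_{k,l}=(1-\delta_{j(k)})\,z\,G_{k-1,l}+\delta_{j(k)}G_{k',l}\qquad(k>l).
\]
Here $z$ is a complex variable. The coefficients are nonnegative and $|G_{k,l}|\le1$ on the unit circle. Write $|g|_a$ for the maximum of $|g(e^{\pm i\omega})|$ over $\frac12\le2^a\omega\le\frac\pi3$.

\begin{lemma}\label{lem:damp}
If $\delta_j\ge0$, $\sum_j\delta_j\le\frac14$ and $\delta_a>0$, then for all $k$ and $J$,
\[
\sum_{l=1}^k|G_{k,l}|_a^2\le\frac{65\cdot2^a}{\delta_a},\qquad |G_{2^J-1,0}|_a\le\frac{64\cdot2^{a-J}}{\delta_a}.
\]
\end{lemma}
\begin{proof}
Let $t$ be a multiple of $2^j$ and $0\le i<2^j$. If $i\ge1$, then $j(t+i)=j(i)$ and $(t+i)'=t+i'$. Induction on $i$ gives
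\begin{equation}\label{eq:block}
G_{t+i,l}=G_{i,0}G_{t,l}\quad(l\le t),\qquad G_{t+i,t+l}=G_{i,l}\quad(1\le l\le i).
\end{equation}
Put $P_j=zG_{2^j-1,0}$ and $Q_j=G_{2^j,0}$. Then $P_0=z$, $Q_j=(1-\delta_j)P_j+\delta_j$ and, by \eqref{eq:block}, $P_{j+1}=P_jQ_j$.

\emph{Damping at level $a$.} The polynomial $P_a$ has degree $2^a$ and nonnegative coefficients with sum one. Moreover $P_a'(1)=\prod_{j<a}(2-\delta_j)\ge\frac782^a$. Since $\sin x\ge0.82x$ on $[0,\pi/3]$, on the arcs in question we have $|\operatorname{Im}P_a|\ge0.82\cdot\frac7{16}$. Hence $|1-P_a|^2\ge\frac18$ there, and
\[
|Q_a|^2=(1-\delta_a)|P_a|^2+\delta_a-\delta_a(1-\delta_a)|1-P_a|^2\le1-\tfrac3{32}\delta_a .
\]
Define $p_{a+1}=1-\delta_a/24$ and, for $j>a$, $q_j=(1-\delta_j)p_j+\delta_j$ and $p_{j+1}=p_jq_j$. Then $|P_j|_a\le p_j$ and $|Q_j|_a\le q_j$ for $j>a$, and
\begin{equation}\label{eq:pq}
1-q_j=(1-\delta_j)(1-p_j),\qquad 1-p_{j+1}=(1-p_j)\bigl(1+(1-\delta_j)p_j\bigr).
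\end{equation}

\emph{Second inequality.} It is trivial for $J\le a$. By \eqref{eq:pq}, the ratio $(1-p_j)/p_j$ grows at each step by the factor $1+(1-\delta_j)/q_j\ge2-\delta_j$. For $J>a$ this gives
\[
1/p_J\ge\tfrac{\delta_a}{24}\cdot\tfrac78\cdot2^{J-a-1}\ge2^{J-a}\delta_a/64.
\]

\emph{First inequality.} Denote its left side by $\Sigma_k$, so that $\Sigma_0=0$ and $\Sigma_k\le k$. Put $n_j=1+\Sigma_{2^j-1}$. The recurrence gives $\Sigma_{2^j}\le n_j$. For $t$ and $i$ as in \eqref{eq:block},
\begin{equation}\label{eq:Sigma}
\Sigma_{t+i}\le|G_{i,0}|_a^2\,\Sigma_t+\Sigma_i .
\end{equation}
Taking $t=2^j$ and $i=2^j-1$ gives $n_{j+1}\le(1+p_j^2)n_j$ for $j>a$. Also $n_{a+1}\le2^{a+1}$. On the other hand, \eqref{eq:pq} gives $1-p_{j+1}\ge(1-\delta_j)(1+p_j^2)(1-p_j)$. Since $\prod_j(1-\delta_j)\ge\frac34$, we obtain
\[
n_j\le M(1-q_j)\quad(j>a),\qquad M=2^{a+1}\cdot\frac{24}{\delta_a}\cdot\frac43=\frac{64\cdot2^a}{\delta_a}.
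\]
Let $k>0$ be a multiple of $2^{a+1}$ and let $j=j(k)$. Then $j>a$, and $k'$ is a multiple of $2^{j+1}$. Inequality \eqref{eq:Sigma} with $t=k'$ and $i=2^j$ gives $\Sigma_k\le q_j\Sigma_{k'}+(1-q_j)M$. By induction, $\Sigma_k\le M$ for all such $k$. For general $k$, \eqref{eq:Sigma} with $i<2^{a+1}$ gives $\Sigma_k\le M+2^{a+1}\le65\cdot2^a/\delta_a$.
\end{proof}

\subsection*{Span methods and their poles}
Consider a span method with fixed coefficients. Let $\bN=(c_{kl})_{1\le k,l\le K}$, which is strictly lower triangular. Let $\bc_{\rm in}=(c_{k0})_{k=1}^K$, $\bc_{\rm out}=(c_{K+1,l})_{l=1}^K$ and $c_*=c_{K+1,0}$. The following are polynomials in $\lambda$ of degree at most $K$:
\[
\bal=(\bI-\lambda\bN)^{-1}\bc_{\rm in},\quad \bG=(\bI-\lambda\bN)^{-1}\bN,\quad
\bbe^T=\bc_{\rm out}^T(\bI-\lambda\bN)^{-1},\quad f=c_*+\lambda\bc_{\rm out}^T\bal .
\]
With $\bxi_l=u\bE_l\by_l$, solving the recurrence gives
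\begin{equation}\label{eq:expand}
\by_k=\alpha_k(\bA_L)\bx+\sum_{l<k}\bG_{kl}(\bA_L)\bxi_l,\qquad
\by_{K+1}=f(\bA_L)\bx+\sum_{l\le K}\beta_l(\bA_L)\bxi_l .
\end{equation}
We use Markov's inequality: a polynomial $g$ of degree $k$ satisfies $\max|g'|\le2k^2\max|g|$ on $[0,1]$.

\begin{lemma}\label{lem:freeze}
Suppose that a span method with $K\ge1$ products computes $\varphi$. Then there are fixed coefficients and numbers $v_1,\dots,v_K>0$ such that
\begin{gather}
|f-\varphi|\le\tfrac18\quad\text{and}\quad\sum_k|\alpha_k|^2/v_k\le4K\quad\text{on }[0,1],\label{eq:fr1}\\
u^2\sum_lv_l\int|\bG_{kl}|^2d\nu\le v_k\quad(1\le k\le K),\qquad u^2\sum_lv_l\int|\beta_l|^2d\nu\le2^{-8}.\label{eq:fr2}
\end{gather}
If the given method has fixed coefficients, these coefficients can be used.
\end{lemma}
\begin{proof}
Fix $L_0$ and a real orthonormal eigenbasis $(\bw_j)$ of $\bA_{L_0}$, with eigenvalues $\omega_j$. For a probability vector $\mu$ and a large multiple $L$ of $L_0$, let $\bx$ be the periodic extension of $\sum_j\sqrt{\mu_j}\bw_j$. Scale it so that $\norm\bx^2=L^d$.

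\emph{Fixed coefficients.} For a polynomial $g$ of degree at most $K$ and large $L$, all diagonal entries of $g(\bA_L)^\dagger g(\bA_L)$ equal $\int|g|^2d\nu$. Hence $\E\norm{g(\bA_L)\bxi_l}^2=u^2\E\norm{\by_l}^2\int|g|^2d\nu$. The terms in \eqref{eq:expand} are orthogonal in the mean. With $v_k=L^{-d}\E\norm{\by_k}^2$ we get
\begin{align}
v_k&=\sum_j\mu_j|\alpha_k(\omega_j)|^2+u^2\sum_lv_l\int|\bG_{kl}|^2d\nu,\label{eq:vk}\\
L^{-d}\,\E\norm{\by_{K+1}-\varphi(\bA_L)\bx}^2&=\sum_j\mu_j|(f-\varphi)(\omega_j)|^2+u^2\sum_lv_l\int|\beta_l|^2d\nu.\label{eq:out}
\end{align}
In the same way, the expected Gram matrix of the $\bz_l$ is independent of large $L$ and continuous in $\mu$ and in the coefficients. If the first $K$ rows of coefficients are nonzero, this matrix is positive definite and all $v_k$ are positive. Indeed, definiteness up to index $k-1$ gives $v_k>0$. Then $\bz_k$ contains the nonzero term $\bxi_k$, which is orthogonal in the mean to $\bA_L\by_k$ and to all earlier vectors.

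\emph{Freezing the coefficients.} Define $c_{kl}(\mu)$ row by row, by applying the rule of the given method to the expected Gram matrix. By the preceding paragraph these coefficients are continuous in $\mu$. In an actual run, every vector is a combination of the vectors $\tilde\bA_{k_i}\cdots\tilde\bA_{k_1}\bx$ with $k_1<\dots<k_i$, and the weights are polynomials in the coefficients. The entries of these finitely many vectors are bounded uniformly in $L$, and each depends on boundedly many nearby signs. Their inner products with one another and with $\varphi(\bA_L)\bx$, divided by $L^d$, have variance $O(L^{-d})$. The means of these quantities are independent of large $L$. By induction over the rows, the actual coefficients converge in probability to $c_{kl}(\mu)$ as $L\to\infty$. The normalized squared error then converges in probability to the right side of \eqref{eq:out} for these coefficients. By Fatou's lemma, that side is at most $2^{-8}$. Together with \eqref{eq:vk}, this proves \eqref{eq:fr2} for every $\mu$.

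\emph{Choosing $\mu$.} Using the coefficients $c_{kl}(\mu)$, put
\[
\Psi_j(\mu)=2^8|(f-\varphi)(\omega_j)|^2+\frac1K\sum_k\frac{|\alpha_k(\omega_j)|^2}{v_k}.
\]
These functions are continuous, and $\sum_j\mu_j\Psi_j(\mu)\le2$. Following Nash~\cite{nash}, use Brouwer's theorem to find a fixed point of
\[
\mu_j\mapsto\frac{\mu_j+(\Psi_j-2)_+}{1+S},\qquad S=\sum_i(\Psi_i-2)_+ .
\]
If $S>0$ there, then $\mu_j=(\Psi_j-2)_+/S$. This forces $\Psi_j>2$ on the support of $\mu$, which is impossible. So $\Psi_j\le2$ for all $j$. Thus $|f-\varphi|\le\sqrt2/16$ and $\sum_k|\alpha_k|^2/v_k\le2K$ on the spectrum of $\bA_{L_0}$.

These spectra fill $[0,1]$ as $L_0\to\infty$. Markov's inequality and the uniform continuity of $\varphi$ give \eqref{eq:fr1} once $L_0$ is large in terms of $K$, $\varphi$ and the stencil.
\end{proof}

Define $H(\zeta)=\int|\lambda-\zeta|^{-2}\,d\nu(\lambda)$.

\begin{lemma}\label{lem:poles}
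Under \eqref{eq:fr1} and \eqref{eq:fr2}, for every $w$ with $|w|=4$,
\[
\sum_{\zeta:\,f(\zeta)=w}H(\zeta)\le\frac{3K}{u^2},
\]
where roots are counted with multiplicity.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $|f|\le\frac98$, so $|w-f|\ge2$. Put $\bN_w=\bN+\bc_{\rm in}\bc_{\rm out}^T/(w-c_*)$, noting that $c_*=f(0)$. Since $\det(\bI-\lambda\bN)=1$, the determinant lemma and the Sherman--Morrison formula give
\[
\det(\bI-\lambda\bN_w)=\frac{w-f(\lambda)}{w-c_*},\qquad
(\bI-\lambda\bN_w)^{-1}\bN_w=\bG+\frac{\bal\bbe^T}{w-f}.
\]
By the first identity, the nonzero eigenvalues of $\bN_w$ are the numbers $1/\zeta$ with $f(\zeta)=w$. The matrix in the second identity therefore has nonzero eigenvalues $1/(\zeta-\lambda)$.

Conjugate that matrix by $\bV=\operatorname{diag}(\sqrt{v_k})$. By Schur's inequality, the sum of the squared moduli of its eigenvalues is at most its squared Frobenius norm. For $\lambda\in[0,1]$ this gives
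\[
\sum_\zeta\frac1{|\zeta-\lambda|^2}\le2\sum_{k,l}\frac{v_l}{v_k}|\bG_{kl}|^2+\frac12\Bigl(\sum_k\frac{|\alpha_k|^2}{v_k}\Bigr)\Bigl(\sum_lv_l|\beta_l|^2\Bigr).
\]
Integrate against $\nu$. By \eqref{eq:fr1} and \eqref{eq:fr2}, the result is at most $(2K+2K\cdot2^{-8})/u^2$.
\end{proof}

\begin{lemma}\label{lem:pot}
Let $\nu$, $\sigma$ and $\cI$ be as in Theorem~\ref{thm:lower}. Let $f$ be a polynomial with $|f|\le2$ on $[0,1]$ and $|f(0)-f(\sigma)|\ge\frac14$. Let $\mathfrak m$ be the counting measure of the roots of $f=w$, averaged uniformly over $|w|=4$. Then
\[
\mathcal C:=\int H\,d\mathfrak m\ge c\,\sigma^{-1/2}\cI^2 .
\]
\end{lemma}
\begin{proof}
We may assume $\cI>0$. The function $U=\log_+(|f|/4)$ is the average of $\log|1-f/w|$ over $|w|=4$. It is continuous, nonnegative and subharmonic, with $\Delta U=2\pi\mathfrak m$, and it vanishes in a neighbourhood of $[0,1]$. Write $\zeta=\rho e^{i\theta}$ with $0<\theta<2\pi$, and put $s=\sin(\theta/2)$. For $0<r\le\frac12$, define
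\[
\mathcal A(r)=\frac1{2\pi\sqrt r}\int_0^{2\pi}U(re^{i\theta})\sin\frac\theta2\,d\theta .
\]
Apply Green's formula in the disc $\rho<r$, slit along $[0,r)$, to $U$ and the harmonic function $(\rho^{-1/2}-\rho^{1/2}/r)s$. This gives Carleman's formula (compare~\cite{levin}),
\begin{equation}\label{eq:carleman}
\mathcal A(r)=\int_{\rho<r}\Bigl(1-\frac\rho r\Bigr)\rho^{-1/2}s\,d\mathfrak m .
\end{equation}
In particular $\mathcal A$ is nondecreasing and vanishes near $0$. Since $U\ge0$ and $U(0)=0$, Jensen's formula gives
\begin{equation}\label{eq:jensen}
\mathcal A(r)\le r^{-1/2}\int_{\rho<r}\log(r/\rho)\,d\mathfrak m .
\end{equation}

\emph{Step 1: the smallest scale.} By the Schwarz lemma, $\frac14\le\frac2{100}\max_{|\zeta|\le100\sigma}|f|$. Hence $U(\zeta_0)\ge1$ for some $|\zeta_0|\le100\sigma$. Put $r_0=400\sigma$. The function $\omega\mapsto U(r_0\omega^2)$ is subharmonic in the upper half of the unit disc and vanishes on the diameter. It is at least $1$ at a point with $|\omega|\le\frac12$. At such a point, the Poisson kernel of the half disc at $e^{i\psi}$ is the difference of the disc kernels at $e^{i\psi}$ and $e^{-i\psi}$. This difference is at most $C\sin\psi$. It follows that
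\begin{equation}\label{eq:start}
\mathcal A(r_0)\ge c\,\sigma^{-1/2}.
\end{equation}

\emph{Step 2: the cost of one root.} Put $g(r)=F(r)^{1/2}r^{-3/4}$, so that $g(r)r^{-1/4}$ is nonincreasing. Let $\rho\le\frac12$. On the interval $[\rho(1-s/2),\rho]$ we have $|\lambda-\zeta|\le\frac52\rho s$, and the density of $\nu$ is at least $F(\rho)/(2\rho)$. Therefore
\begin{equation}\label{eq:Hlow}
H(\zeta)\ge\frac{F(\rho)}{25\rho^2s}=\frac{g(\rho)^2}{25\rho^{1/2}s}.
\end{equation}

\emph{Step 3: a differential inequality.} For $R\le\frac12$, put $Y(R)=\int_0^Rg(r)\mathcal A(r)\,dr/r$. Use \eqref{eq:jensen}, exchange the integrals, and apply $g(r)\le g(\rho)(r/\rho)^{1/4}$. This gives
\[
Y(R)\le\int_{\rho<R}g(\rho)\rho^{-1/2}k(\rho/R)\,d\mathfrak m,\qquad k(x)=\int_0^{\log(1/x)}te^{-t/4}\,dt .
\]
Since $k(x)\le\min\{16,\frac12\log^2x\}$, we have $k(x)^2\le512(1-x)$. The Cauchy--Schwarz inequality, \eqref{eq:Hlow} and \eqref{eq:carleman} now give
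\[
Y(R)^2\le\int_{\rho<R}\frac{g(\rho)^2}{\rho^{1/2}s}\,d\mathfrak m\;\int_{\rho<R}k(\rho/R)^2\rho^{-1/2}s\,d\mathfrak m\le C\,\mathcal C\,\mathcal A(R).
\]
Since $Y'=g\mathcal A/R$, this implies $g(R)/R\le C\,\mathcal C\,Y'(R)/Y(R)^2$ wherever $Y>0$.

Choose $R_1\in(r_0,\frac12)$ with $\int_{r_0}^{R_1}g\,dr/r=\cI/2$. By monotonicity of $\mathcal A$, we have $Y(R_1)\ge\mathcal A(r_0)\cI/2>0$. Integrating the differential inequality over $[R_1,\frac12]$ gives $\cI/2\le C\,\mathcal C/Y(R_1)$. Hence $\mathcal C\ge c\,\mathcal A(r_0)\cI^2$, and \eqref{eq:start} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:cheb}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A method with no products returns a fixed multiple of $\bx$ and cannot compute $\varphi$, so $K\ge1$. Take $f$ from Lemma~\ref{lem:freeze}. It satisfies $|f|\le\frac98$ on $[0,1]$ and $|f(0)-f(\sigma)|\ge\frac14$. Markov's inequality gives $\frac14\le\frac94K^2\sigma$, that is, $K\ge\frac13\sigma^{-1/2}$. Averaging Lemma~\ref{lem:poles} over $w$ and applying Lemma~\ref{lem:pot} gives $3K/u^2\ge c\,\sigma^{-1/2}\cI^2$. The two bounds together prove the theorem.
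\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cheb}]
Lemmas~\ref{lem:freeze} and~\ref{lem:poles} apply with $f=f_p$. Let $\zeta$ be one of the $p-1$ roots of $f_p=4$. It lies outside $[0,1]$, so $1-2\zeta=(\omega+\omega^{-1})/2$ with $|\omega|>1$, and $|\zeta|\le|\omega|$. Then
\[
\tfrac12(|\omega|^p-1)\le|T_p(1-2\zeta)|=|1-8p^2\zeta|\le1+8p^2|\omega| .
\]
Thus $|\omega|^{p-1}\le19p^2$, and $|\omega|^2-1\le C\log p/p$.

The Chebyshev polynomials $U_k$ of the second kind are orthonormal for the measure $\frac2\pi\sqrt{1-t^2}\,dt$ on $[-1,1]$. They satisfy $(1-2\zeta-t)^{-1}=2\sum_{k\ge0}U_k(t)\omega^{-k-1}$. With $t=1-2\lambda$, Parseval's identity gives
\[
H(\zeta)\ge\frac{c\,c_0}{|\omega|^2-1}\ge\frac{c\,c_0\,p}{\log p}.
\]
Sum over the roots and apply Lemma~\ref{lem:poles}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Put $\bs_k=(\by_k-\bx,\bv_k)$ and $\bW(\be,\bv)=(\be+\bv-\bA\be,\ \bv-\bA\be)$. Let $\bxi_k=(\bxi_k^y,\bxi_k^v)$ be the errors of step $k$. Then
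\[
\bs_k=(1-\delta_{j(k)})\bW\bs_{k-1}+\delta_{j(k)}\bs_{k'}+\bxi_k,
\qquad\text{so}\qquad
\bs_k=G_{k,0}(\bW)\bs_0+\sum_{l=1}^kG_{k,l}(\bW)\bxi_l .
\]
Define $\norm{(\be,\bv)}_*^2=\norm\be^2-\operatorname{Re}\be^\dagger\bv+\bv^\dagger\bA^{-1}\bv$. Since $\bA^{-1}\succeq\bI$,
\begin{equation}\label{eq:equiv}
\tfrac12\bigl(\norm\be^2+\bv^\dagger\bA^{-1}\bv\bigr)\le\norm{(\be,\bv)}_*^2\le\tfrac32\bigl(\norm\be^2+\bv^\dagger\bA^{-1}\bv\bigr).
\end{equation}
Direct expansion shows that $\bW$ preserves this norm, and $\norm{\bs_0}_*=\norm\bx$. The eigenspaces of $\bA$, taken in both components, are mutually orthogonal for this norm and invariant under $\bW$.

On the space belonging to $\lambda$, the eigenvalues of $\bW$ are $e^{\pm i\omega}$, where $\lambda=4\sin^2(\omega/2)$ and $\sqrt\lambda\le\omega\le\frac\pi3\sqrt\lambda$. For $\lambda$ in band $a$ we thus have $\frac12\le2^a\omega\le\frac\pi3$. On that band, any polynomial $g(\bW)$ has norm at most $|g|_a$. By \eqref{eq:equiv} and \eqref{eq:band},
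\begin{equation}\label{eq:onenoise}
\E\norm{g(\bW)\bxi_l}_*^2\le\tfrac32\sum_a|g|_a^2(1+4^{a+1})F_a\,u^2\,\E M_l^2\le\tfrac{15}2\,u^2\,\E M_l^2\sum_a4^aF_a|g|_a^2 .
\end{equation}

We show by induction that $\E\norm{\bs_k}_*^2\le2\norm\bx^2$. This holds for $k=0$. Suppose that it holds for all indices below $k$. We have $\norm\br\le\norm\bx$, and \eqref{eq:equiv} gives $\norm{\by_l}^2+\norm{\bv_l}^2\le2\norm\bx^2+4\norm{\bs_l}_*^2$. Hence $\E M_l^2\le21\norm\bx^2$ for $l\le k$.

The $\bxi_l$ are martingale differences, so the terms in the expansion of $\bs_k$ are orthogonal in the mean. By \eqref{eq:delta}, $\sum_a8^aF_a/\delta_a\le8\cJ^2$. Lemma~\ref{lem:damp} and \eqref{eq:onenoise} give
\begin{align*}
\E\norm{\bs_k}_*^2&\le\norm{G_{k,0}(\bW)\bs_0}_*^2+\tfrac{15}2\cdot21\cdot65\,u^2\norm\bx^2\sum_a\frac{8^aF_a}{\delta_a}\\
&\le\norm{G_{k,0}(\bW)\bs_0}_*^2+(300\,u\cJ)^2\norm\bx^2 .
\end{align*}
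Each of the last two terms is at most $\norm\bx^2$, which completes the induction.

Finally, let $k=K=2^J-1$. Since $\delta_a\ge2^{a-\ell}/16$, Lemma~\ref{lem:damp} gives $|G_{K,0}|_a\le1024\cdot2^{\ell-J}\le1024\sqrt\kappa/(K+1)$ for every $a\le\ell$. The bound $\norm{\by_K-\bx}^2\le2\norm{\bs_K}_*^2$ now yields \eqref{eq:upper}.\qed

\section{Proof of Theorem~\ref{thm:eig}}\label{app:eig}
Write $\hat\bX_i=\bB^{1/2}\bX^{(i)}$ and $\bS=\lambda_n\bB^{1/2}\bA^{-1}\bB^{1/2}$. The eigenvalues of $\bS$ are $\lambda_n/\lambda_j$. The wanted ones lie in $[1,\chi]$ and the others in $(0,1-\gamma]$. Let $d_i^0$ and $d_i$ be the norms of $\lambda_n\bB^{1/2}\bY-\bS\hat\bX_i$ before and after Step~1 of iteration $i$.

Each pass divides the conditional mean square of $\norm{\bY-\bA^{-1}\bB\bX^{(i)}}_F$ by at least four. Conditionally on the start of iteration $i$, therefore,
\begin{equation}\label{eq:pass}
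\E d_i\le\epsilon\,d_i^0,\qquad\epsilon=2^{-q}\sqrt{n\operatorname{cond}(\bB)} .
\end{equation}
We have $d_0^0\le\chi$. Step~3 and the bound $\norm{(\bI-\hat\bX_i\hat\bX_i^\dagger)\hat\bX_{i+1}}\le t_i+t_{i+1}$ give
\begin{equation}\label{eq:warm}
d_{i+1}^0\le d_i+\chi(t_i+t_{i+1}).
\end{equation}
Let $\theta_i=\arctan t_i$. The wanted spectral block of $\lambda_n\bB^{1/2}\bY$ has smallest singular value at least $\cos\theta_i-d_i$. Its unwanted block has norm at most $(1-\gamma)\sin\theta_i+d_i$. If $d_i<\cos\theta_i$, then $\bY$ has full rank and, as in~\cite{source,hardt},
\begin{equation}\label{eq:angle}
t_{i+1}\le\frac{(1-\gamma)t_i+d_i\sec\theta_i}{1-d_i\sec\theta_i}.
\end{equation}

Put $\rho=1-\gamma/4$ and $\Gamma_i=\sum_{l\le i}\rho^{-l}d_l$. Let $i_*$ be the first index with $\Gamma_i>\gamma/(4T)$, or $\infty$ if there is none. Suppose that $i<i_*$ and $t_l\le T$ for all $l\le i$. Then $\sec\theta_l\le2T$ and $d_l\sec\theta_l\le\gamma/2$ for these $l$, so \eqref{eq:angle} gives
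\[
t_{l+1}\le(1-\gamma/2)t_l+4Td_l\le\rho^2t_l+4Td_l .
\]
Summing, $t_{i+1}\le t_0+4T\Gamma_i\le T$. By induction, the recursion holds for all $l<i_*$. Divide it by $\rho^{l+1}$ and use $\rho\ge\frac34$. We obtain
\begin{equation}\label{eq:weighted}
\rho^{-i}t_i\le t_0+\gamma/\rho\le2T\quad(i\le i_*),\qquad\sum_{i\le i_*}\rho^{-i}t_i\le\frac{2T}{1-\rho}=\frac{8T}\gamma .
\end{equation}
Together with \eqref{eq:warm}, this gives
\[
\sum_{i\le i_*}\rho^{-i}d_i^0\le\chi+\frac13+\frac73\cdot\frac{8\chi T}\gamma\le\frac{20\chi T}\gamma .
\]
The event $\{i\le i_*\}$ is determined at the start of iteration $i$. Hence \eqref{eq:pass} gives $\E\Gamma_{i_*}\le20\epsilon\chi T/\gamma$, and
\[
\mathbb P(i_*<\infty)\le\frac{4T}\gamma\,\E\Gamma_{i_*}\le\frac{80\,\epsilon\chi T^2}{\gamma^2}\le\varepsilon .
\]
On the event $i_*=\infty$, the first bound in \eqref{eq:weighted} is the claim.\qed

\end{document}
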